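# Index-two differential variational inequalities with subanalytic data: uniqueness without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theory for differential variational inequalities (DVIs) of index two rests on the positive definiteness of a coupling matrix. Uniqueness is known when this matrix is symmetric, and it can fail otherwise, even for $C^\infty$ data. We show that symmetry is unnecessary for analytic data, and for subanalytic data with the usual Lipschitz regularity. If the variational inequality is the optimality condition of a globally subanalytic convex program and the coupling matrix is positive definite, then every admissible initial state gives exactly one maximal solution with locally square-integrable algebraic variable. This solution is analytic immediately to the right of each time. Polyhedrality and constraint qualifications are not needed, so second-order and semidefinite cones are covered. For subanalytic problems in the mixed-index class of Pang and Stewart whose constraint function has a locally Lipschitz derivative, we deduce that their Euler scheme converges without passing to a subsequence, with strong $L^2$ convergence of the algebraic variable. Examples show that subanalyticity, positive definiteness and the gradient structure cannot be dropped.

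## 1 Introduction

Pang and Stewart [17] studied the initial-value DVI

$$\dot x=f(t,x)+B(t,x)u,\quad x(0)=x^0,\qquad u\in \mathrm{SOL}(K,G(t,x)+F),\tag{1.1}$$

where $\mathrm{SOL}(K,\Phi)$ is the solution set of the variational inequality (VI) defined by the closed convex set $K$ and the map $\Phi$. When the VI does not determine $u$, as happens for $F=0$, the problem has index two or mixed index. Section 8 of [17] constructs solutions of such problems as subsequential limits of an Euler scheme. Its central hypothesis makes the *coupling matrix*

$$M(t,x)\equiv J_xG(t,x)\,B(t,x)$$

positive definite. Symmetry is not assumed, and uniqueness is not claimed.

Later work tied uniqueness to symmetry. Stewart [18] proved uniqueness for symmetric positive definite $M$ and showed that positive definiteness alone is insufficient. (He calls these problems "index one".) Building on Mandelbaum [16], he also showed that the matrices giving uniqueness for all cones and all inputs lie strictly between the symmetric positive definite matrices and the positive definite ones [19]. The passivity approach [5] forces $M$ to be symmetric when $F=0$, and symmetry is assumed in the theory of oblique subgradients in [11]. For the orthant there are criteria that bound the off-diagonal entries of $M$; see [2]. For linear complementarity and relay systems, uniqueness is known under weaker conditions within classes of piecewise analytic solutions [13,15], and among all solutions for a single switching surface [20].

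The counterexamples with positive definite $M$ that we know of use an input that oscillates infinitely often in finite time. This suggests a question. *Must the oscillation be supplied from outside, or can a DVI with analytic data and positive definite coupling produce a second solution by itself?* If $M$ is only a P-matrix, it can do so even with constant data [3].

We prove that under positive definiteness it cannot. Theorem 5.1 gives existence and uniqueness, in the class $u\in L^2$, when $f$, $B$ and the derivative of $G$ are locally Lipschitz, $F$ is the gradient of a convex function, and the data are subanalytic in the sense of Sect. 2.1. For $F=0$ and $K$ a cone, a polyhedron or a compact set, this class contains all weak solutions. To our knowledge the result is new even for linear complementarity systems on the orthant.

The use of analyticity to restore uniqueness is familiar from impact mechanics. There Ballard [1] constructs an analytic solution and compares all others with it. We follow that plan in outline. However, solutions over curved sets need not be analytic at the initial time, as Dance [7] showed for dry friction. We therefore construct only a formal solution, with fractional exponents, and use it to locate a manifold on which the DVI becomes a smooth ODE. The comparison is a relative entropy argument in the sense of Dafermos [6]. Its main new ingredient is Lemma 4.1, which bounds the error term of that argument on the entire graph of a subanalytic subdifferential.

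### 1.1 Structure of paper

Section 2 states the assumptions and derives a normal form. Section 3 constructs the formal solution, and Sect. 4 contains the comparison estimates. Section 5 ends with the main result, Theorem 5.1. Section 6 treats time stepping and complementarity problems, and Sect. 7 gives the counterexamples.

## 2 Setting of the problem

### 2.1 Assumptions

A matrix $M$ is *positive definite* if $v^TMv>0$ for all $v\ne0$. A set or map is *definable* if it is globally subanalytic. This class contains all semialgebraic sets and maps, as well as the restrictions of analytic maps to compact boxes. It is closed under first-order definitions.

We use the following standard facts [8,10]. A definable set-valued map with nonempty values has a definable selection. A definable set splits into finitely many *cells*, which are locally closed analytic manifolds on which a given definable map is analytic. The *frontier* $\partial S\equiv\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$.

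Let $\psi$ be a closed proper convex function on $\mathbb R^m$, with conjugate $\phi$. On $\Omega\equiv[0,T]\times\mathbb R^n$ we consider

$$\dot x=f(t,x)+B(t,x)u,\quad x(0)=x^0,\qquad 0\in G(t,x)+\partial\psi(u).\tag{2.1}$$

If $F=\nabla\Theta$ with $\Theta$ convex, then (1.1) is the case where $\psi$ is $\Theta$ plus the indicator function of $K$. A *solution* on $[0,\tau]$ consists of an absolutely continuous $x$ and a function $u\in L^2(0,\tau)$ that satisfy (2.1) almost everywhere. A *weak solution*, as in [17], requires only $u\in L^1$. We postulate:

**(H1)** $f$ and $B$ are locally Lipschitz, and $G$ is $C^1$ with a locally Lipschitz derivative;

**(H2)** $M(t,x)$ is positive definite for all $(t,x)\in\Omega$;

**(H3)** the epigraph of $\psi$ is definable, and so are the restrictions of $f$, $B$ and $G$ to compact boxes.

Put $w\equiv-G(t,x)$ and $g\equiv-\partial_tG-J_xG\,f$, and let $\Lambda$ be the graph of $\partial\phi$. Along a weak solution,

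$$\dot w=g-Mu,\qquad (w,u)\in\Lambda.\tag{2.2}$$

We recall Lemme 3.3 of [4]. If $w\in W^{1,2}$ and $u\in L^2$ on a compact interval, and $(w,u)\in\Lambda$ almost everywhere, then $\phi\circ w$ is finite and absolutely continuous on that interval, and

$$\tfrac{d}{dt}\phi(w)=u^T\dot w.\tag{2.3}$$

Hence a solution can exist only if $x^0$ is *admissible*, meaning that $\phi(-G(0,x^0))<\infty$. The state $x^0$ is admissible whenever the VI is solvable at $(0,x^0)$.

**Lemma 2.1** *Assume* (H1) *and* (H2). *Let $\psi$ be the indicator function of a closed convex set that is a cone, a polyhedron or compact. Then every weak solution on $[0,\tau]$ has $u\in L^\infty$, and so is a solution.*

*Proof* In each case $\phi$ has a closed domain and is Lipschitz on it, say with constant $L$. For almost all $t$ and all $s$ we therefore have $u(t)^T(w(s)-w(t))\le L|w(s)-w(t)|$. Letting $s\to t$ from both sides gives $|u^T\dot w|\le L|\dot w|$. By (2.2) and (H2), $|u|^2\le c(1+|u|)$ for a constant $c$. □

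### 2.2 A normal form

Fix $(t_0,x^0)$ with $t_0<T$ and $\phi(-G(t_0,x^0))<\infty$. Adjoin $t$ and $w$ to the state, using (2.2). Compose the coefficients with the projection onto a small box that is a neighborhood of $(t_0,x^0)$ in $\Omega$, and translate the initial time and state to zero. For short times, and after renaming, the problem becomes

$$\dot x=f(x)+B(x)u,\quad x(0)=0,\qquad (Cx,u)\in\Lambda.\tag{2.4}$$

Here $f$ and $B$ are bounded, Lipschitz and definable, $C$ is the projection onto $m$ of the coordinates, and $\phi(0)<\infty$. Moreover, for some $\eta>0$,

$$v^TCB(x)v\le-\eta|v|^2\qquad\text{for all }x,v.\tag{2.5}$$

We work with (2.4) until Theorem 5.1. Existence follows from a standard regularization.

**Lemma 2.2** *Problem* (2.4) *has a solution on $[0,1]$.*

*Proof* For $\lambda\in(0,1]$ let $\phi_\lambda$ be the Moreau envelope of $\phi$. Solve the ODE obtained by setting $u_\lambda=\nabla\phi_\lambda(Cx_\lambda)$. With $c$ independent of $\lambda$,

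$$\tfrac d{dt}\phi_\lambda(Cx_\lambda)\le c|u_\lambda|-\eta|u_\lambda|^2,\qquad \phi_\lambda(0)\le\phi(0),\qquad \phi_\lambda(w)\ge-c(1+|w|).$$

Since $|x_\lambda|\le c(1+\|u_\lambda\|_{L^2})$, the functions $u_\lambda$ are bounded in $L^2(0,1)$. Along a sequence $\lambda\downarrow0$, $x_\lambda\to x$ uniformly and $u_\lambda\to u$ weakly, and the limit satisfies the ODE. We have $(Cx_\lambda-\lambda u_\lambda,u_\lambda)\in\Lambda$, and the first component converges strongly in $L^2$. Maximal monotonicity gives $(Cx,u)\in\Lambda$ almost everywhere. □

## 3 A formal solution

### 3.1 Two fields of series

Let $\mathbb P$ be the field of germs at $t=0^+$ of definable functions. These are the convergent Puiseux series. Let $\mathbb L\supset\mathbb P$ be the field of formal series $\sum c_qt^q$ with real coefficients and rational exponents, only finitely many of which lie below any given bound. Both fields are ordered by the sign of the leading coefficient.

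The *order* $\operatorname{ord}z$ of a series, or of a vector of series, is its least exponent, with $\operatorname{ord}0=\infty$. We write $O(t^a)$ for order $\ge a$ and $o(t^a)$ for order $>a$. A sequence converges to $z$ when the order of its difference from $z$ tends to infinity. The field $\mathbb L$ is complete, $\mathbb P$ is dense in it, and termwise differentiation is continuous.

Both fields are real closed and closed under restricted analytic functions. By [9], the extensions $\mathbb R\subset\mathbb P\subset\mathbb L$ are therefore elementary. This means that definable sets and maps extend to the larger fields, and that first-order statements with parameters in a smaller field keep their truth value. We call this *transfer*.

In particular, the mean value theorem, $C^k$ cell decomposition and dimension theory hold over both fields, and bounded definable sets of scalars have infima [8]. For a germ $z$, the relation $z\in S$ means that $z(t)\in S$ for all small $t>0$.

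**Lemma 3.1** (a) *If $S$ is definable with parameters in $\mathbb P$, then every point of $S$ over $\mathbb L$ is a limit of points of $S$ over $\mathbb P$.*

(b) *Let $S$ be a definable $C^1$ manifold and $h$ a definable $C^1$ map on $S$, both over $\mathbb R$. If $z\in S$ over $\mathbb L$, then $\dot z\in T_zS$ and $\frac d{dt}h(z)=dh_z(\dot z)$.*

(c) *Equation* (2.3) *holds for all $(w,u)\in\Lambda$ over $\mathbb L$.*

*Proof* Given $z\in S$ and $k$, choose $p$ over $\mathbb P$ with $|z-p|<t^k$. The statement that $S$ has a point within $t^k$ of $p$ transfers to $\mathbb P$. This proves (a).

Part (b) is the ordinary chain rule when $z$ is a germ. The general case follows from (a), because the continuity of $h$, of $dh$ and of the tangent spaces transfers.

For (c), split $\operatorname{dom}\phi$ into cells $\Sigma$ on which $\phi$ is analytic. If $w\in\Sigma$ and $u\in\partial\phi(w)$, then

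$$u^Tp=d(\phi|_\Sigma)_w(p)\qquad\text{for all }p\in T_w\Sigma.\tag{3.1}$$

Now apply (b). □

The next lemma says that a definable set that meets a shrinking sequence of balls contains an almost flat piece that also meets them. The bound on second derivatives in its proof is of the kind used by Kurdyka and Pawłucki [14].

**Lemma 3.2** *Let $\mathcal B_k=\{z\in\mathbb P^N:\operatorname{ord}(z-z^k)\ge a_k\}$ be nested balls, with $a_k$ rational and strictly increasing. Let $Y\subset\mathbb P^N$ be definable with parameters in $\mathbb P$ and meet every $\mathcal B_k$. Then there exist an index $k$, a coordinate projection $\pi:\mathbb P^N\to\mathbb P^d$, a real matrix $A$, a number $\varepsilon\in(0,\frac12]$ and a map $h:\pi\mathcal B_k\to Y\cap\mathcal B_k$ such that $\pi\circ h$ is the identity, the image of $h$ meets every ball, and*

$$\operatorname{ord}\big(h(\zeta')-h(\zeta)-A(\zeta'-\zeta)\big)\ge\operatorname{ord}(\zeta'-\zeta)+\varepsilon\qquad\text{for all }\zeta,\zeta'\in\pi\mathcal B_k.$$

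*Proof* Among the definable subsets of $Y$ that meet every ball, choose $S$ of least dimension $d$. If $S$ is split into finitely many definable pieces, one of them meets every ball, and that piece has dimension $d$. If $d=0$, we may take $S$ to be a point and $h$ constant.

Let $d\ge1$. Every $d$-plane is the graph, over some coordinate $d$-plane, of a matrix with entries bounded by one. By cell decomposition we may therefore assume that $S=h(O)$, where $O\subset\mathbb P^d$ is open, $h$ is $C^3$, $\pi\circ h$ is the identity, and $|Dh|\le c$ with $c$ real. Subdividing again, we may assume that one second derivative $\sigma=\partial_i\partial_jh_l$ has the largest modulus among all second derivatives throughout $O$. We may also assume that $\sigma$ and $\partial_i\sigma$ have constant signs.

By minimality, $\partial S$ misses some ball $\mathcal B_k$. Pick $\zeta_0$ with $h(\zeta_0)\in\mathcal B_k$, and follow a segment from $\zeta_0$ to any point of $\pi\mathcal B_k$. As long as the segment stays in $O$, its image stays in $\mathcal B_k$, because $|Dh|\le c$. At a first point outside $O$, the image would have a limit in $\mathcal B_k\cap\partial S$, which is empty. Hence $\pi\mathcal B_k\subset O$ and $h(\pi\mathcal B_k)\subset\mathcal B_k$. The same holds for every later ball.

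Let $\zeta\in\pi\mathcal B_k$. On one of the two segments from $\zeta$ to $\zeta\pm t^{a_k}e_i$ we have $|\sigma|\ge|\sigma(\zeta)|$. The mean value theorem for $\partial_jh_l$ gives $t^{a_k}|\sigma(\zeta)|\le2c$. Thus $Dh$ varies by $O(t^{a_{k+1}-a_k})$ on $\pi\mathcal B_{k+1}$.

Let $A$ be the constant term of $Dh$ at one point of $\pi\mathcal B_{k+1}$. Then $Dh-A=O(t^\varepsilon)$ on this whole ball, for some $\varepsilon\in(0,\frac12]$. The mean value theorem gives the conclusion, with $k+1$ in place of $k$. □

### 3.2 Approximate solutions

An *arc* is a pair $z=(x,y)\in\mathbb P^{n+m}$ with $\operatorname{ord}z\ge\frac12$ and $(Cx,y/t)\in\Lambda$. Thus $y$ stands for $tu$. Put

$$R(z)\equiv t\dot x-tf(x)-B(x)y,\qquad \mathcal Dz\equiv t\dot x-B(0)y.$$

The *accuracy* of the arc is $\operatorname{ord}R(z)$, which is at least $\frac12$. The linear operator $\mathcal D$ maps each term of a series to a term with the same exponent. Since $f$ and $B$ are Lipschitz, all $z,z'$ of order at least $\frac12$ satisfy

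$$\operatorname{ord}\big(R(z')-R(z)-\mathcal D(z'-z)\big)\ge\operatorname{ord}(z'-z)+\tfrac12.\tag{3.2}$$

Arcs exist. Indeed, let $w(t)$ minimize $\phi(w)+|w|^2/(2t)$. Then $(w,-w/t)\in\Lambda$ and $|w|^2/(2t)\le\phi(0)-\phi(w)\le c(1+|w|)$. Hence $(C^Tw,-w)$ is an arc.

**Lemma 3.3** (a) *Two arcs of accuracy at least $a$ differ by $O(t^a)$.*

(b) *If there is an arc of finite accuracy $a$, then there is an arc of larger accuracy.*

*Proof* (a) Suppose that the difference has order $\rho<a$ and leading coefficient $(\xi,v)\ne0$. Then (3.2) gives $\rho\xi=B(0)v$, and the monotonicity of $\Lambda$ gives $v^TC\xi\ge0$. By (2.5), $v=0$. Hence $\xi=0$, a contradiction.

(b) Let $z=(x,y)$ have accuracy $a$. For each small $t$, solve

$$a\xi=B(0)v-R(z),\qquad \big(C(x+\xi),(y+v)/t\big)\in\Lambda.$$

This is an implicit Euler correction with step $t/a$. After $\xi$ is eliminated, it is a strongly monotone inclusion in $v$, by (2.5). It therefore has a unique solution, which is definable in $t$. Monotonicity gives

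$$0\le a\,v^TC\xi\le-\eta|v|^2+|v|\,|R(z)|.$$

So $(\xi,v)=O(t^a)$, and $z'\equiv z+(\xi,v)$ is an arc. By (3.2), $R(z')=t\dot\xi-a\xi+O(t^{a+1/2})=o(t^a)$. □

Repeated correction is not enough, since the accuracies could converge to a finite limit. The next result excludes this. For a related fact about algebraic ODEs, see Grigoriev and Singer [12].

**Proposition 3.1** *There is a pair $(\hat x,\hat u)$ over $\mathbb L$ such that $\operatorname{ord}(\hat x,t\hat u)\ge\frac12$, $(C\hat x,\hat u)\in\Lambda$ and $\frac d{dt}\hat x=f(\hat x)+B(\hat x)\hat u$.*

*Proof* Let $b$ be the supremum of the accuracies of all arcs. If $b=\infty$, take arcs whose accuracies tend to infinity. By Lemma 3.3(a) they converge in $\mathbb L$ to some $(\hat x,t\hat u)$. The limit has the stated properties, because $\Lambda$ is closed and $R$ is continuous.

Suppose that $b<\infty$. By Lemma 3.3(b), $b$ is not attained. Choose arcs $z^k$ whose accuracies $a_k$ increase strictly to $b$. The corresponding balls $\mathcal B_k$ are nested, by Lemma 3.3(a). They all meet $Y\equiv\{(x,y):(Cx,y/t)\in\Lambda\}$. By (3.2), each point of $Y\cap\mathcal B_k$ is an arc of accuracy at least $a_k$.

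Apply Lemma 3.2. Choose $j\ge k$ with $a_j+\varepsilon>b$, and choose $\zeta$ with $z\equiv h(\zeta)\in\mathcal B_j$. For every $\chi\in\mathbb P^d$ of order at least $a_j$, the point $h(\zeta+\chi)$ is an arc, and

$$\operatorname{ord}\big(R(h(\zeta+\chi))-R(z)-\mathcal DA\chi\big)>b.\tag{3.3}$$

The series $R(z)$ has only finitely many exponents below $b$. Choose $l\ge j$ so that none of them lies in $[a_l,b)$. Then choose $\chi$ with $h(\zeta+\chi)\in\mathcal B_l$. This $\chi$ has order at least $a_j$, so (3.3) gives $\operatorname{ord}(R(z)+\mathcal DA\chi)\ge a_l$.

Let $\chi_0$ be the sum of the terms of $\chi$ with exponents below $a_l$. Since $\mathcal DA$ preserves exponents, $R(z)+\mathcal DA\chi_0$ has no exponent below $a_l$ and none in $[a_l,b)$. By (3.3), the arc $h(\zeta+\chi_0)$ has accuracy at least $b$. This is a contradiction. □

## 4 Comparison with a reference curve

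Let $(\bar w,\bar u)$ be a differentiable curve in $\Lambda$, or a point of $\Lambda$ over $\mathbb L$. For $(w,u)\in\Lambda$ put $\Delta w\equiv w-\bar w$, $\Delta u\equiv u-\bar u$ and

$$V\equiv\phi(w)-\phi(\bar w)-\bar u^T\Delta w,\qquad \omega\equiv\Delta u^T\dot{\bar w}-\dot{\bar u}^T\Delta w.$$

Convexity gives the first relation below. The second holds whenever both pairs satisfy (2.3):

$$0\le V\le\Delta u^T\Delta w,\qquad \dot V=\Delta u^T\Delta\dot w+\omega.\tag{4.1}$$

In our application the term $\Delta u^T\Delta\dot w$ is dissipative by (2.5), whether or not $CB$ is symmetric. The difficulty is to bound $\omega$. Note that $\omega$ involves no derivative of $(w,u)$. We can thus estimate it by testing along series, where derivatives are explicit.

**Lemma 4.1** (a) *Let $(\bar w,\bar u)\in\Lambda$ over $\mathbb L$. There is a real $\kappa\ge0$ such that, for all $(w,u)\in\Lambda$ over $\mathbb L$,*

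$$t|\omega|\le\kappa\,|\Delta u|\,|\Delta w|.\tag{4.2}$$

(b) *Let $(\bar w,\bar u)\in\Lambda$ over $\mathbb P$, let $a\ge\frac12$ be rational, and let $\gamma>0$. There is a real $\kappa'$ such that, for all small $t>0$ and all real $(w,u)\in\Lambda$ with $|\Delta w|\le1$,*

$$t\omega\le(a-1)V+\gamma H+\kappa't^{2a-1},\qquad\text{where } H\equiv t|\Delta u|^2+|\Delta w|^2/t.$$

*Proof* (a) By Lemma 3.1(c) and (4.1),

$$t\omega=t\dot V-\Delta u^T(t\,\Delta\dot w).\tag{4.3}$$

The operator $t\,d/dt$ does not lower orders. Hence $\operatorname{ord}(t\omega)\ge\operatorname{ord}\Delta u+\operatorname{ord}\Delta w$. It follows that (4.2) holds for all $(w,u)$ whenever $\kappa\in\mathbb L$ exceeds every real number.

The set of all $\kappa\ge0$ for which (4.2) holds for all $(w,u)$ is definable with parameters in $\mathbb L$. It thus has an infimum $\kappa_0$. If $\kappa_0$ exceeded every real number, so would $\kappa_0/2$, which would then belong to the set. Hence some real number exceeds $\kappa_0$, and that number will do.

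(b) If the inequality failed for arbitrarily small $t$, a definable selection would give a violating pair over $\mathbb P$. It therefore suffices to consider $(w,u)\in\Lambda$ over $\mathbb P$. By (a) and (4.1),

$$t\omega-(a-1)V\le(\kappa+1)|\Delta u||\Delta w|.\tag{4.4}$$

If $|\Delta w|\le t^a$, the claim follows with $\kappa'=(\kappa+1)^2/(4\gamma)$. Otherwise $\rho\equiv\operatorname{ord}\Delta w$ lies in $[0,a]$.

If $\operatorname{ord}\Delta u\ne\rho-1$, then $|\Delta u||\Delta w|$ has larger order than $H$, and (4.4) gives the claim.

If $\operatorname{ord}\Delta u=\rho-1$, then $\operatorname{ord}H=2\rho-1$ and $V=O(t^{2\rho-1})$. By (4.3) and (4.1),

$$t\omega=(2\rho-1)V-\rho\,\Delta u^T\Delta w+o(t^{2\rho-1})\le(\rho-1)V+o(t^{2\rho-1})\le(a-1)V+\gamma H.\qquad\square$$

Now let $(x,u)$ be a solution of (2.4). Let $(\bar x,\bar u)$ be a $C^1$ curve on a subinterval of $(0,1]$ with $(C\bar x,\bar u)\in\Lambda$. We use the notation above with $w=Cx$ and $\bar w=C\bar x$, and we put

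$$\Delta x\equiv x-\bar x,\qquad r\equiv\dot{\bar x}-f(\bar x)-B(\bar x)\bar u,\qquad P\equiv t^{1/2}|\Delta u|,\qquad Q\equiv t^{-1/2}|\Delta x|.$$

With $\sigma_B\equiv\sup_x|B(x)|$ and $\beta\equiv\eta/(32\sigma_B^2)$, define

$$W\equiv V+\beta Q^2.$$

This function is locally absolutely continuous, by (2.3).

**Lemma 4.2** *Suppose that $|\bar u|\le c_0t^{-1/2}$. There are $c_1,t_1>0$, depending only on $c_0$ and the data, such that for almost all $t\le t_1$ at which both curves are defined,*

$$t\dot W\le t\omega-\tfrac\eta2P^2-\tfrac{3\beta}4Q^2+c_1t|r|^2.$$

*Proof* We have $\Delta\dot x=B(x)\Delta u+e$ with $|e|\le L(1+c_0)Q+|r|$, where $L$ is a Lipschitz constant for $f$ and $B$. Put $Z\equiv t^{1/2}|e|$. By (4.1), (2.5) and Young's inequality,

$$\begin{aligned}t\dot W&\le t\omega-\eta P^2+PZ+2\beta\sigma_BPQ+2\beta QZ-\beta Q^2\\&\le t\omega-\tfrac\eta2P^2-\tfrac{13\beta}{16}Q^2+(\eta^{-1}+16\beta)Z^2.\end{aligned}$$

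Finally, $Z^2\le2L^2(1+c_0)^2tQ^2+2t|r|^2$, and the first term is absorbed for small $t$. □

We can now show that every solution follows an accurate arc closely.

**Proposition 4.1** *Let $a\ge\frac12$ be rational, and let $(\bar x,t\bar u)$ be an arc of accuracy at least $a$. Every solution of* (2.4) *satisfies $W=O(t^{2a-1})$ as $t\downarrow0$. In particular, $|x-\bar x|=O(t^a)$.*

*Proof* First let $a=\frac12$. Since $\dot x\in L^2$, we have $|x|=O(t^{1/2})$. Also $\phi(Cx)$ is bounded, $\phi(C\bar x)$ is bounded below, and $\bar u^T\Delta w=O(1)$. Hence $W$ is bounded.

By induction, it now suffices to prove the claim for $a$ when it is known for some $\rho$ with $\rho\le a<2\rho$. We have $t|r|^2=O(t^{2a-1})$ and $H\le P^2+Q^2$. Lemma 4.2 gives

$$t\dot W-(a-1)W\le\big[t\omega-(a-1)V\big]-\tfrac\eta2P^2-\beta\big(a-\tfrac14\big)Q^2+O(t^{2a-1}).$$

By Lemma 4.1(b) with $\gamma=\min(\eta/2,\beta/4)$, the right-hand side is at most a constant times $t^{2a-1}$. Thus

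$$\tfrac d{dt}\big(t^{1-a}W\big)\le c\,t^{a-1}.$$

Moreover, $t^{1-a}W=O(t^{2\rho-a})$ tends to zero. Integration from $0$ gives $W=O(t^{2a-1})$. □

## 5 Uniqueness

Proposition 4.1 shows that any two solutions agree to infinite order at $t=0$. To show that they are equal, we need exact solutions that satisfy (4.2). We find them on a smallest manifold containing the formal solution.

**Lemma 5.1** *There exist a cell $S\subset(0,1)\times\mathbb R^n$ containing $(t,\hat x)$, a definable analytic map $U:S\to\mathbb R^m$ with $U(t,\hat x)=\hat u$, and real constants $c_0,\kappa$ with the following properties.*

(a) *The vector field $X\equiv(1,f+BU)$ is analytic on $S$ and tangent to $S$.*

(b) *At each point of $S$, $(Cx,U)\in\Lambda$ and $|U|\le c_0t^{-1/2}$.*

(c) *Along every integral curve $(t,\bar x(t))$ of $X$, the pair $(C\bar x,U(t,\bar x))$ satisfies* (4.2) *for all $(w,u)\in\Lambda$.*

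*Given a definable set $Y\subset\mathbb R^{1+n+m}$, we may also arrange that the graph of $U$ lies in $Y$ or in its complement.*

*Proof* Let $\Sigma$ be the cell in (3.1) that contains $C\hat x$. For $x$ with $w=Cx\in\Sigma$, consider the following conditions on $u$: equation (3.1), together with

$$C(f(x)+B(x)u)\in T_w\Sigma.$$

These are $m$ linear equations. A solution $v$ of the homogeneous system satisfies $v^TCB(x)v=0$, so $v=0$. The equations therefore determine a definable map $u=U(x)$. By Lemma 3.1(b) and (3.1), $\hat u=U(\hat x)$.

Choose a set $S$, definable over $\mathbb R$ and of least dimension, that contains $(t,\hat x)$. We may take it to be a cell in $(0,1)\times\mathbb R^n$ on which $U$ and $X$ are defined and analytic.

Suppose that $(t,\hat x)$ has some property that is definable over $\mathbb R$. Split the points of $S$ with this property into cells. By minimality, the cell containing $(t,\hat x)$ has the same dimension as $S$, so it is open in $S$. Replacing $S$ by this cell makes the property hold everywhere, and it changes neither tangent spaces nor differentials.

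It remains to check each property at $(t,\hat x)$. Tangency follows from Lemma 3.1(b), and (b) follows from Proposition 3.1. Property (c) is the definable condition that (4.2) holds for all $(w,u)\in\Lambda$, with

$$\dot{\bar w}=C(f+BU),\qquad \dot{\bar u}=dU(X).$$

At $(t,\hat x)$ these vectors are the derivatives of $C\hat x$ and $\hat u$, by Lemma 3.1(b). So Lemma 4.1(a) supplies a real $\kappa$. Finally, $(t,\hat x,\hat u)$ lies in $Y$ or in its complement. □

**Proposition 5.1** *Any two solutions of* (2.4) *coincide for small $t$. For small $t>0$, the curve $(t,x(t))$ is an integral curve of $X$ in $S$, and $u=U(t,x)$ almost everywhere.*

*Proof* The frontier $\partial S$ is closed and does not contain $(t,\hat x)$. By transfer, there is an integer $\nu\ge1$ with

$$\operatorname{dist}\big((t,\hat x),\partial S\big)>4t^\nu.$$

Fix $\alpha\ge\max\big(2\nu,\ \kappa^2/(2\eta\beta)\big)$ and an integer $a>\alpha$. By Lemma 3.1(a) and the continuity of $U$, we can choose a germ $x^*$ with $(t,x^*)\in S$ so close to $\hat x$ that $x^*-\hat x=O(t^a)$ and $(x^*,tU(t,x^*))$ is an arc of accuracy at least $a$.

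For small $s>0$, let $(t,x^s(t))$, $t\ge s$, be the maximal integral curve of $X$ starting at $(s,x^*(s))$. These curves do not depend on any solution of (2.4).

Let $(x,u)$ be a solution. Write $W^*$ and $W^s$ for the function $W$ formed with the reference curves $(x^*,U(t,x^*))$ and $(x^s,U(t,x^s))$. Then $W^s(s)=W^*(s)$. Proposition 4.1 gives

$$s^{-\alpha}W^*(s)\to0\quad\text{as }s\downarrow0,\tag{5.1}$$

and also $|x-x^*|=O(t^a)$. Hence there is $t_2\in(0,\min(t_1,1))$ such that

$$\operatorname{dist}\big((t,x(t)),\partial S\big)\ge2t^\nu\qquad\text{on }(0,t_2].\tag{5.2}$$

The curve $x^s$ has $r=0$. By Lemma 4.2 and Lemma 5.1(c),

$$t\dot W^s\le\kappa PQ-\tfrac\eta2P^2\le\alpha\beta Q^2\le\alpha W^s.$$

Consequently, as long as $x^s$ exists and $t\le t_2$,

$$\beta\,|x(t)-x^s(t)|^2\le t\,W^s(t)\le t^{\alpha+1}s^{-\alpha}W^*(s).\tag{5.3}$$

For small $s$, (5.1) and (5.3) give $|x-x^s|\le t^\nu$. By (5.2), the curve $(t,x^s(t))$ then stays in a compact subset of $S$, so it exists on all of $[s,t_2]$.

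Letting $s\downarrow0$ in (5.3), we find that $x^s\to x$ locally uniformly on $(0,t_2]$. Since the curves $x^s$ are the same for every solution, $x$ is unique for small $t$.

The point $(t,x(t))$ lies in $\overline S$, and hence in $S$ by (5.2). As a limit of integral curves, it is an integral curve. Since $B$ is injective by (2.5), $u=U(t,x)$ almost everywhere. □

Returning to (2.1), we obtain the main result.

**Theorem 5.1** *Assume* (H1)–(H3), *and let $x^0$ be admissible.*

(a) *Problem* (2.1) *has a solution on some interval $[0,\tau]$ with $\tau>0$. Any two solutions agree on their common interval.*

(b) *The maximal solution is defined on $[0,T]$, unless $x$ is unbounded.*

(c) *For each $t_0<T$ in its domain, $x$ and a representative of $u$ are analytic on some interval $(t_0,t_0+\varepsilon)$. For each definable set $Y$, the point $(t,x(t),u(t))$ lies in $Y$ either for all $t>t_0$ near $t_0$ or for none of them.*

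*Proof* By (2.3), $\phi(w(t_0))$ is finite at every time $t_0$ along a solution. The normal form is thus available at each such $t_0<T$.

Lemma 2.2 gives local existence. If two solutions agree up to $t_0$, Proposition 5.1 shows that they agree beyond $t_0$. This proves (a). Part (c) follows from Proposition 5.1 and Lemma 5.1.

If $x$ is bounded on $[0,\tau)$, then (2.2) and (2.3) give $\frac d{dt}\phi(w)\le c-c'|u|^2$ with $c'>0$. Since $\phi$ is bounded below on bounded sets, $u\in L^2(0,\tau)$. The solution therefore extends to $[0,\tau]$, and beyond $\tau$ if $\tau<T$. This proves (b). □

## 6 Time stepping and complementarity systems

### 6.1 Convergence of the Euler scheme

For $\theta\in[0,1]$ and $t_i=ih$, the scheme of [17] is

$$\begin{aligned}x^{i+1}&=x^i+h\big[f(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+B(t_i,x^i)u^{i+1}\big],\\ u^{i+1}&\in\mathrm{SOL}(K,G(t_{i+1},x^{i+1})+F).\end{aligned}$$

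Let $x^h$ be the piecewise linear interpolant of the $x^i$, and $u^h$ the piecewise constant interpolant of the $u^i$. For $G$ of class $C^1$, the hypotheses of Theorem 8.1 in [17] are the following.

1. $f,B,G$ are Lipschitz, $B$ is bounded, and $J_xG(t,x)B(t',x')$ is positive definite uniformly in $(t,x)$ and $(t',x')$.
2. $F=E^T\circ\Psi\circ E$, where $\Psi$ is Lipschitz, is strongly monotone on the range of $E$, and satisfies $\Psi(0)=0$.
3. $K$ is a closed convex cone, equal to the sum of its projections onto $\ker E$ and $(\ker E)^\perp$.
4. The VI is solvable at $(0,x^0)$.

Under these hypotheses, the iterates exist and are uniformly bounded for small $h$. Every sequence $h\downarrow0$ then has a subsequence along which $x^h$ converges uniformly and $u^h$ converges weakly in $L^2$. Each such limit is a weak solution [17, Theorems 7.1 and 8.1]. In the next result $\Psi$ need not be a gradient.

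**Corollary 6.1** *Assume* 1–4 *and* (H1). *Let $K$, $\Psi$ and the restrictions of $f,B,G$ to compact boxes be definable. Then* (1.1) *has exactly one weak solution $(x,u)$ on $[0,T]$. As $h\downarrow0$, $x^h\to x$ uniformly and $u^h\to u$ strongly in $L^2(0,T)$.*

*Proof* Write $u=Z_1\mu+Z_2\lambda$, where the columns of $Z_1$ and $Z_2$ are orthonormal bases of $\ker E$ and $(\ker E)^\perp$. By 2 and 3, the VI splits in two.

The VI for $\lambda$ is strongly monotone. Hence $\lambda=\ell(t,x)$, where $\ell$ is Lipschitz and definable on boxes. The VI for $\mu$ is $\mu\in\mathrm{SOL}(Z_1^TK,Z_1^TG)$.

Substituting for $\lambda$ gives a problem (2.1) with data $f+BZ_2\ell$, $BZ_1$ and $Z_1^TG$, and with $\psi$ the indicator function of the cone $Z_1^TK$. This problem satisfies (H1)–(H3). Lemma 2.1 and Theorem 5.1 give uniqueness. It follows that the whole family converges, with $x^h\to x$ and $\lambda^h\to\lambda$ uniformly and $\mu^h\to\mu$ weakly.

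Let $g(t)$ and $M(t)$ be the coefficients in (2.2) for the reduced problem, evaluated along the solution. The vectors $w^i\equiv-Z_1^TG(t_i,x^i)$ lie in the polar cone of $Z_1^TK$, and $\mu^{i+1}\perp w^{i+1}$. Hence, uniformly in $i$ and in $t\in[t_i,t_{i+1}]$,

$$0\le h^{-1}(\mu^{i+1})^T(w^{i+1}-w^i)=(\mu^{i+1})^T\big(g(t)-M(t)\mu^{i+1}\big)+o(1).$$

Integration gives

$$\limsup_{h\downarrow0}\int_0^T(\mu^h)^TM\mu^h\,dt\le\int_0^Tg^T\mu\,dt=\int_0^T\mu^TM\mu\,dt,$$

where the equality holds because $\mu^T\dot w=0$ by (2.3). Together with weak convergence, this gives $\int(\mu^h-\mu)^TM(\mu^h-\mu)\,dt\to0$. Since $M$ is uniformly positive definite, $\mu^h\to\mu$ strongly. □

### 6.2 Complementarity and relay systems

Theorem 5.1 applies to the generalized linear complementarity system

$$\dot x=Ax+Bu+p(t),\qquad \mathcal C\ni u\perp Cx+Du+q(t)\in\mathcal C^*,$$

whenever $\mathcal C$ is a semialgebraic closed convex cone, $p$ and $q$ are analytic, $D$ is symmetric positive semidefinite, and $CB$ is positive definite. With $K=[-1,1]^m$ and $F=0$, it also applies to relay systems $\dot x=f(t,x)+Bu$, $u\in-\operatorname{sgn}(Cx)$, with $f$ analytic and $CB$ positive definite.

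The problem considered in [19] has a simple answer for analytic inputs.

**Corollary 6.2** *A matrix $M$ is positive definite if and only if*

$$\dot x=q(t)+Mu,\quad x(0)=x^0,\qquad\mathcal C\ni u\perp x\in\mathcal C^*\tag{6.1}$$

*has exactly one weak solution on $[0,T]$ for every semialgebraic closed convex cone $\mathcal C$, every $q$ analytic on $[0,T]$, and every $x^0\in\mathcal C^*$.*

*Proof* Let $M$ be positive definite. Lemma 2.1 and Theorem 5.1 apply. The solution is global, because $u^T\dot x=0$ bounds $|u|$ by a multiple of $|q|$.

Conversely, suppose that $v^TMv\le0$ for some $v\ne0$. Take $\mathcal C=\mathbb R_+v$, $q\equiv-Mv$ and $x^0=0$. Then $(x,u)=(0,v)$ and $(x,u)=(-tMv,0)$ are both solutions. □

## 7 The role of the assumptions

In Examples 7.1 and 7.3 we identify $\mathbb R^2$ with $\mathbb C$.

**Example 7.1** (Smoothness is not enough.) This is a version of Mandelbaum's construction [16]. Let $M=1+2i$, which is positive definite, and let $p_k\equiv(-2i)^{-k}$. Then $p_k-p_{k+1}=-Mp_{k+1}$. Let $\vartheta$ be a smooth nondecreasing map of $[0,1]$ onto itself that is constant near both endpoints. Put $d(0)=0$ and

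$$d(t)\equiv p_{k+1}+\vartheta\big(k(k+1)t-k\big)(p_k-p_{k+1})\qquad\text{on }\big[\tfrac1{k+1},\tfrac1k\big].$$

On this interval, $v\equiv M^{-1}\dot d$ is a nonpositive multiple of $p_{k+1}$. Since $p_k$ and $p_{k+1}$ lie on different axes, $d_jv_j\le0$ for $j=1,2$.

The componentwise positive and negative parts $d^\pm$ and $v^\pm$ are $C^\infty$ on $[0,1]$, because $2^{-k}$ decays faster than any power of $k$. Thus $(d^+,v^+)$ and $(d^-,v^-)$ are distinct solutions of (6.1) on the orthant. They have the same initial state $0$ and the same $C^\infty$ input

$$q=\dot d^+-Mv^+=\dot d^--Mv^-.$$

**Example 7.2** (A P-matrix is not enough, even on the orthant.) Following [3], take

$$M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix},\qquad q\equiv-(1,1,1)^T.$$

One solution of (6.1) from the origin is $x=0$, $u=-q/4$. For any $s>0$, the value $u=e_3$ moves $x$ from $se_1$ to $2se_2$ in time $s$, and the same holds after a cyclic permutation of the indices. Joining these segments gives a second solution, which spirals out of the origin.

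**Example 7.3** (Monotonicity of $F$ is not enough.) In (1.1) take

$$K=\mathbb R^2,\qquad f=0,\qquad G(t,x)=x,\qquad B=1-4i,\qquad F(u)=(1+i)|u|^2u.$$

The data are polynomial, and $M=B$ is positive definite. In an orthonormal frame whose first vector points along $u$, the quadratic form of the Jacobian of $F$ is $|u|^2(3\xi_1^2+2\xi_1\xi_2+\xi_2^2)$. Hence $F$ is monotone. Yet both the zero function and

$$u=t^{(1+5i)/2},\qquad x=-(1+i)\,t^{(3+5i)/2}$$

solve the DVI with $x^0=0$.

## 8 Concluding remarks

For subanalytic data satisfying (H1), and with $F$ the gradient of a convex function, the positive definiteness that gives existence for an index-two DVI also gives uniqueness. The same is true for the split problems of Corollary 6.1.

Several issues remain. Our estimates depend on the initial point, and they give no convergence rate for the Euler scheme. Theorem 5.1(c) prevents mode switches from accumulating immediately after a given time, but it says nothing about accumulation before that time. For general $\psi$, we have not shown that every weak solution has $u\in L^2$. Finally, we have not treated a nonsymmetric linear $F$ without the splitting condition of Sect. 6.1.
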